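\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\mmmc}{M$^3$C}

\title{A Fourth-Root Lower Bound for Hyperparameter Estimation\\ with Exact Linear Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
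\maketitle

\begin{abstract}
Hyperparameter estimation in linear Gaussian inverse problems involves the log-determinant of an $m\times m$ covariance matrix $\Psi(\theta)$. The \mmmc{} method of Buser, Chung, D\'iaz, and Saibaba trades the matrix logarithm for linear solves, and its sample bound can grow like the square of the condition number $\kappa$. We ask how far this dependence can be reduced by adaptive randomized algorithms that access $\Psi(\theta)$ only through products and exact solves, each at unit cost and at any $\theta$. For one-parameter affine families whose members agree up to a factor of three, the answer is $\kappa^{1/4}$. If $\varepsilon$ is small and $m\gtrsim(\kappa^{1/4}/\varepsilon)^5$, then estimating the trace in the \mmmc{} surrogate to within $\sqrt{\varepsilon m}$ takes $\Theta(\kappa^{1/4}/\varepsilon)$ queries. The same lower bound holds for the log-determinant, and for finding a hyperparameter with excess risk $\varepsilon$, even when the data come from the model and the objective has curvature of order $m$. For such objectives with an interior minimizer, $O(\kappa^{1/4}/\varepsilon+\log m)$ queries suffice. The lower bound rests on a trace inequality for matrix polynomials in terms of the degrees of their minors.
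\end{abstract}

\noindent\textbf{Key words.} hyperparameter estimation, stochastic trace estimation, log-determinant, query complexity, extended Krylov subspaces

\smallskip
\noindent\textbf{MSC codes.} 65F40, 65F60, 68Q17, 62C12

\section{Introduction}\label{sec:intro}
In a Bayesian inverse problem, the prior and the noise model usually contain hyperparameters $\theta$ that have to be learned from the data. When the forward model is linear and the distributions are Gaussian, this is commonly done by maximizing the marginal posterior. The main obstacle is the term $\log\det\Psi(\theta)$, where $\Psi(\theta)\in\bbR^{m\times m}$ is the covariance of the data and is too large to factorize.

Buser, Chung, D\'iaz, and Saibaba \cite{BCDS} proposed Majorization-Minimization with Monte Carlo (\mmmc) for this problem. At an iterate $\theta_t$, the method replaces the log-determinant with $\tr(\Psi(\theta_t)^{-1}\Psi(\theta))$ and estimates this trace from random probe vectors. Each probe requires a linear solve, and no matrix function is evaluated. For an absolute tolerance $\sqrt{\varepsilon m}$, the number of probes prescribed in \cite[Section 4.2.3]{BCDS} can be of order $\kappa^2/\varepsilon$, up to a logarithm, where $\kappa$ bounds the condition number.

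One might expect the dependence on $\kappa$ to be removable. Near the current iterate, the eigenvalues of $\Psi(\theta_t)^{-1}\Psi(\theta)$ are close to one, and an exact solver would seem to absorb the ill-conditioning. We show that this expectation is false, and we determine how much of the dependence remains.

\paragraph{Our Approach and Contributions}
We charge one query for each product or exact solve with $\Psi(\theta)$, at any $\theta$, and we treat all other computation as free and exact. We study families $\Psi(\theta)=\Psi_0+\theta E$ with $|\theta|\le1/2$ and $-\Psi_0\preceq E\preceq\Psi_0$, where $\Psi_0$ has condition number at most $\kappa$. The results are as follows.
\begin{enumerate}
\item We construct an unbiased estimator of $\tr(\Psi_0^{-1}E)$ whose probes cost at most $4\kappa^{1/4}+2$ queries each and whose variance bound does not involve $\kappa$. It estimates the \mmmc{} trace to within $\sqrt{\varepsilon m}$ in $O(\kappa^{1/4}/\varepsilon)$ queries. For objectives with curvature of order $m$ and an interior minimizer, it gives excess risk $\varepsilon$ in $O(\kappa^{1/4}/\varepsilon+\log m)$ queries (Section~\ref{sec:upper}).
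\item Our main result is that every adaptive randomized algorithm needs $\Omega(\kappa^{1/4}/\varepsilon)$ queries for either task, and also for estimating the log-determinant to within $\sqrt{\varepsilon m}$. This holds when $\varepsilon$ is below an absolute constant and $m\gtrsim(\kappa^{1/4}/\varepsilon)^5$ (Theorem~\ref{thm:main}).
\item We deduce that drawing $s$ independent samples from $\cN(0,\Psi_0)$ takes $\Omega(s\kappa^{1/4})$ products and solves, when $s$ and $\kappa$ exceed an absolute constant and $m\gtrsim(s\kappa^{1/4})^5$ (Corollary~\ref{cor:sampling}).
\end{enumerate}
With a factor of $\Psi_0$, the dependence on $\kappa$ in the first item disappears. A solver is therefore provably weaker than a factorization for these tasks. Section~\ref{sec:background} fixes the model, and Section~\ref{sec:conclusions} lists its limitations.

\paragraph{Related work}
The sample bounds in \cite{BCDS} build on the uniform estimates of Saibaba and Ipsen \cite{SI}. Stein, Chen, and Anitescu \cite{SCA} showed that the nonsymmetric estimator $w^\top\Psi_0^{-1}Ew$ loses at most a factor of order $\kappa$ in variance, which gives $O(\kappa/\varepsilon)$ queries for the trace. Preconditioned log-determinant estimators use a factored preconditioner or Gaussian samples with its covariance; see, e.g., \cite{Gardner}. The exponent $1/4$ is known as an upper bound. Druskin and Knizhnerman \cite{DK} showed that extended Krylov subspaces approximate the matrix square root in about $\kappa^{1/4}$ steps per digit; see also \cite{KS}. Our upper bound is a variant of their idea that has no bias and no logarithmic factor.

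Lower bounds for trace estimation in terms of the accuracy appear in \cite{WWZ,Hutchpp,WZZ}. In terms of the condition number, Chewi, de Dios Pont, Li, Lu, and Narayanan \cite{Chewi} proved a bound of order $\sqrt\kappa$, up to logarithms, for Gaussian sampling in high dimension. Zhou and Suzuki \cite{ZS} sharpened it, and Derezi\'nski, Epperly, and Meyer \cite{DEM} proved bounds for linear systems and the trace of the inverse. These results concern products alone, and we know of no earlier bound that grows polynomially in $\kappa$ when solves are allowed. From \cite{Chewi} we borrow two ideas: hiding the instance by a random rotation, and replacing Wishart matrices with Gaussian ones. Their reduction to block Krylov methods gives every starting vector the full depth. To obtain the product of $\kappa^{1/4}$ and $1/\varepsilon$, we instead track the total work through a version of the McMillan degree from systems theory \cite{Kailath}. Our hard instances are modeled on the normal form of Halmos for two subspaces \cite{Halmos}.

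\section{Background}\label{sec:background}
This section recalls the estimation problem and defines the computational model. Throughout, $c$ and $C$ denote positive absolute constants that may change between statements, and
\[
\rho:=\kappa^{1/4}.
\]

\subsection{The Marginal Posterior and Its Surrogate}
Let $b=Ax+e$, with independent $x\sim\cN(0,Q(\theta))$ and $e\sim\cN(0,R(\theta))$. The data then have covariance $\Psi(\theta)=AQ(\theta)A^\top+R(\theta)$. For a uniform hyperprior on a set $\Theta$, the negative logarithm of the marginal posterior is, up to a constant,
\begin{equation}\label{eq:F}
\cF(\theta)=\tfrac12\log\det\Psi(\theta)+\tfrac12\,b^\top\Psi(\theta)^{-1}b .
\end{equation}
The \mmmc{} surrogate at $\theta_t$ has $G(\theta\mid\theta_t)=\tr(\Psi(\theta_t)^{-1}\Psi(\theta))$ in place of the log-determinant. We work with a small class of families, which makes the lower bound apply to every larger class.

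\begin{assumption}[Covariance family]\label{ass:family}
We have $\Theta=[-\frac12,\frac12]$ and $\Psi(\theta)=\Psi_0+\theta E$, where $\Psi_0$ and $E$ are symmetric and, for a known $\kappa\ge1$,
\[
\kappa^{-1/2}I\preceq\Psi_0\preceq\kappa^{1/2}I,\qquad -\Psi_0\preceq E\preceq\Psi_0 .
\]
\end{assumption}

We write $H=\Psi_0^{-1/2}E\Psi_0^{-1/2}$, so that $\|H\|_2\le1$. These families satisfy the assumptions of \cite{BCDS} with uniform condition number at most $3\kappa$. They belong to Case~I of that paper, with $A=I$, $R=\frac14\kappa^{-1/2}I$, and $Q(\theta)=\Psi(\theta)-R$. For the optimization problem we also exclude difficulties caused by nonconvexity.

\begin{assumption}[Curvature]\label{ass:curv}
The objective satisfies $m/4\le\cF''\le4m$ on $\Theta$, and its minimizer $\theta^*$ is an interior point.
\end{assumption}

\subsection{The Query Model}
An algorithm knows $m$, $\kappa$, a tolerance $\varepsilon\in(0,1]$, and the data $b$ if the task involves data. In one \emph{query}, it selects $\theta\in\Theta$, a vector $v$, and one of the matrices $\Psi(\theta)$, $\Psi(\theta)^{-1}$, $E$, and it receives the exact product of that matrix with $v$. Its choices may depend measurably on earlier answers and on private randomness. The model includes \mmmc{} with exact solves, stochastic Lanczos quadrature, and extended Krylov methods. With the choice of $A$, $Q$, $R$ above, it also includes products with these three matrices. It does not include products with a factor of $\Psi_0$ or of $Q$.

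\subsection{Estimation Error and Excess Risk}
We consider three tasks.
\begin{enumerate}
\item[(T)] Estimate $G(\frac12\mid0)=m+\frac12\tr(\Psi_0^{-1}E)$ with error at most $\sqrt{\varepsilon m}$.
\item[(D)] Estimate $\log\det\Psi(\frac12)$ with error at most $\sqrt{\varepsilon m}$.
\item[(O)] Find $\widehat\theta\in\Theta$ with excess risk $\cF(\widehat\theta)-\cF(\theta^*)\le\varepsilon$.
\end{enumerate}
An algorithm \emph{solves} a task if it succeeds with probability at least $2/3$ on every instance satisfying Assumption~\ref{ass:family} and, for (O), Assumption~\ref{ass:curv}. The tolerances correspond to each other: at curvature $m$, a gradient error $\sqrt{\varepsilon m}$ produces an excess risk of order $\varepsilon$.

\section{Balanced Probes for Estimating Hyperparameters}\label{sec:upper}
For a Rademacher vector $w$ and a square matrix $B$, the estimator $w^\top Bw$ has mean $\tr B$ and variance at most $2\|B\|_F^2$ \cite{Hutchinson}. We would like to apply it to $H$, but the queries give access only to the similar matrix $\Psi_0^{-1}E$, whose norm can be much larger. In this section we replace the missing square root with an exact identity between Laurent polynomials.

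\subsection{The Estimator}
\begin{theorem}[Balanced probes]\label{thm:probes}
Let $\kappa^{-1/2}I\preceq\Psi_0\preceq\kappa^{1/2}I$. From one Rademacher vector and at most $4\kappa^{1/4}+2$ products and solves with $\Psi_0$, one can compute vectors $z_0,\dots,z_4$ and $y_0,\dots,y_4$ such that, for every symmetric matrix $B$,
\[
\bbE\sum_{j=0}^4z_j^\top By_j=\tr(\Psi_0^{-1}B),\qquad
\Var\sum_{j=0}^4z_j^\top By_j\le10\,\|\Psi_0^{-1/2}B\Psi_0^{-1/2}\|_F^2 .
\]
\end{theorem}

The vectors do not depend on $B$. Like the solves in \mmmc, they can be computed once per outer iteration and used for every $\theta$, and the family need not be affine for this purpose.

\begin{proof}
Let $\nu$ be the smallest odd integer with $\nu\ge4\rho$. Since $\sin(\nu\arcsin t)$ is an odd polynomial of degree $\nu$, the formula
\[
r(u^2)=\frac{\sin(\nu\arcsin(u/\nu))}{u}
\]
defines a polynomial $r$ of degree $(\nu-1)/2$ with $r(0)=1$. For $0<v\le\nu^2$ we have $r(v)^2\le\min\{1,1/v\}$, because $|\sin\nu t|\le\nu|\sin t|$. For $v<0$ we have $r(v)\ge1$, because $\sinh\nu t\ge\nu\sinh t$ for $t\ge0$. Hence $f(v)=(1-r(v)^2)/v$ is a polynomial of degree $\nu-2$ that is nonnegative on $(-\infty,\nu^2]$. By the representation of polynomials that are nonnegative on a half-line \cite[Part VI, Problem 45]{PS}, there are real polynomials $p_j$ with
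\[
f=p_1^2+p_2^2+(1-v/\nu^2)(p_3^2+p_4^2).
\]
No cancellation occurs as $v\to-\infty$, so each $p_j$ has degree at most $(\nu-3)/2$.

Substitute $v=x+2+1/x=(1+x)^2/x$ and define Laurent polynomials in $x$ by
\[
\phi_0=r(v),\quad \chi_0=\frac{r(v)}x,\qquad
\phi_j=\Bigl(1+\frac1x\Bigr)p_j(v),\quad
\chi_j=\begin{cases}\phi_j,&j=1,2,\\ (1-v/\nu^2)\phi_j,&j=3,4.\end{cases}
\]
Their exponents lie between $-(\nu+1)/2$ and $(\nu-1)/2$. Thus $z_j=\phi_j(\Psi_0)w$ and $y_j=\chi_j(\Psi_0)w$ can all be formed with $\nu\le4\rho+2$ queries. The kernel $K(x,x')=\sum_j\phi_j(x)\chi_j(x')$ satisfies
\begin{equation}\label{eq:diag}
K(x,x)=\frac{r(v)^2+vf(v)}x=\frac1x .
\end{equation}
For $x\in[\rho^{-2},\rho^2]$ we have $\max\{x,1/x\}\le v\le4\rho^2\le\nu^2/4$, and therefore
\[
x\sum_j\phi_j(x)^2\le\frac xv+\frac43vf(v)\le\frac73,\qquad
x\sum_j\chi_j(x)^2\le\frac1{xv}+vf(v)\le2 .
\]
By the Cauchy--Schwarz inequality, $xx'K(x,x')^2\le5$ on this interval.

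The estimator equals $w^\top B'w$ with $B'=\sum_j\phi_j(\Psi_0)B\chi_j(\Psi_0)$. In an orthonormal eigenbasis of $\Psi_0$ with eigenvalues $x_i$, we have $B'_{il}=K(x_i,x_l)B_{il}$. Then \eqref{eq:diag} gives $\tr B'=\tr(\Psi_0^{-1}B)$, and the bound on $K$ gives $\|B'\|_F^2\le5\|\Psi_0^{-1/2}B\Psi_0^{-1/2}\|_F^2$.
\end{proof}

\subsection{Computational Considerations}
\begin{corollary}[Upper bounds]\label{cor:upper}
Task (T) can be solved with $O(\kappa^{1/4}/\varepsilon)$ queries, and task (O) with $O(\kappa^{1/4}/\varepsilon+\log m)$ queries.
\end{corollary}

\begin{proof}
Prepare $N=\lceil C/\varepsilon\rceil$ independent balanced probes, at a cost of $O(\rho/\varepsilon)$ queries. For (T), average the estimates with $B=E$. The variance is at most $10m/N$, and Chebyshev's inequality applies.

For (O), write
\[
\cF'(\theta)=\tfrac12\tr(\Psi_0^{-1}B_\theta)-\tfrac12\,b^\top\Psi(\theta)^{-1}E\Psi(\theta)^{-1}b,
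\]
where
\[
B_\theta=E\Psi(\theta)^{-1}\Psi_0=\sum_{j\ge0}(-\theta)^j\Psi_0^{1/2}H^{j+1}\Psi_0^{1/2}.
\]
Let $\widehat g_n(\theta)$ be the result of estimating the trace with the first $n$ probes and computing the second term exactly. One evaluation costs $O(n)$ queries. Applying Theorem~\ref{thm:probes} to each term of the series shows that $e_n=\sup_{\theta\in\Theta}|\widehat g_n(\theta)-\cF'(\theta)|$ satisfies
\[
(\bbE e_n^2)^{1/2}\le\tfrac12\sum_{j\ge0}2^{-j}\sqrt{10m/n}=\sqrt{10m/n}.
\]
Put $\tau=15/16$ and $\theta_0=0$. For $0\le t<L$, let $n_t=\lceil N\tau^{L-1-t}\rceil$, and let $\theta_{t+1}$ be the projection of $\theta_t-\widehat g_{n_t}(\theta_t)/(4m)$ onto $\Theta$. With exact gradients this step is a $\tau$-contraction with fixed point $\theta^*$. Hence
\[
\bigl(\bbE|\theta_L-\theta^*|^2\bigr)^{1/2}\le\tau^L+\frac1{4m}\sum_{t<L}\tau^{L-1-t}\sqrt{\frac{10m}{n_t}}\le\tau^L+\frac{C}{\sqrt{mN}} .
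\]
The excess risk is at most $2m|\theta_L-\theta^*|^2$. Its expectation is at most $\varepsilon/3$ if the constant in $N$ is large and $L$ is a large multiple of $\log(2m/\varepsilon)$. Markov's inequality gives the success probability, and the iterations cost $O(\sum_tn_t)=O(N+L)$ queries.
\end{proof}

\begin{remark}[Access to samples]\label{rem:samples}
If $y\sim\cN(0,\Psi_0)$ and $z=\Psi_0^{-1}y$, then $z^\top Bz$ has mean $\tr(\Psi_0^{-1}B)$ and variance $2\|\Psi_0^{-1/2}B\Psi_0^{-1/2}\|_F^2$. Given $O(1/\varepsilon)$ such samples, for instance from a factor of $\Psi_0$, Corollary~\ref{cor:upper} holds without the factor $\kappa^{1/4}$.
\end{remark}

\begin{remark}[The log-determinant]\label{rem:logdet}
We have
\[
\log x=\int_0^1\frac{x-1/x}{1+t^2+t(x+1/x)}\,dt .
\]
The denominator is affine in $x+1/x$ and varies by a factor $O(\sqrt\kappa)$ over the spectral interval of $\Psi(\frac12)$. Chebyshev approximation of its reciprocal gives a Laurent polynomial of degree $O(\rho\log(2\kappa m/\varepsilon))$ within $\frac12\sqrt{\varepsilon/m}$ of $\log x$. Together with $O(\log^2(2\kappa)/\varepsilon)$ Rademacher probes, this solves (D) in $\kappa^{1/4}/\varepsilon$ queries up to logarithmic factors.
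\end{remark}

\section{Analysis}\label{sec:lower}
We prove the lower bound in four steps. Section~\ref{sub:ineq} gives a deterministic trace inequality. Section~\ref{sub:instance} builds two random instances from it and reduces arbitrary algorithms to measurements of inner products. Section~\ref{sub:tv} shows that the instances are hard to tell apart, and Section~\ref{sub:main} draws the consequences.

\subsection{A Trace Inequality for Matrix Polynomials}\label{sub:ineq}
After $q$ queries, an algorithm may hold one polynomial of degree $q$ or $q$ polynomials of degree one. The degree of the entries of a matrix polynomial does not reflect this shared budget, but the degree of its minors does. The first lemma converts a scalar inequality of Bernstein--Walsh type into a statement about traces.

\begin{lemma}[From determinants to traces]\label{lem:det}
Let $\omega,\omega'$ be compactly supported probability measures on $\bbR$, and let $\gamma>0$. Suppose that
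\begin{equation}\label{eq:potential}
\int\log|v-z|\,d(\omega-\omega')(v)\le\gamma\qquad\text{for all nonreal }z .
\end{equation}
If $S(v)$ is a real symmetric matrix polynomial whose minors all have degree at most $D$, then
\[
\Bigl|\int\tr S\,d(\omega-\omega')\Bigr|^2\le8\gamma D\int\|S\|_F^2\,d(\omega+\omega').
\]
\end{lemma}

\begin{proof}
For real $t$ and $v$, put
\[
f(v)=\det\bigl(I+tS(v)+t^2S(v)^2\bigr)=\bigl|\det\bigl(I+te^{i\pi/3}S(v)\bigr)\bigr|^2 .
\]
The last determinant is a linear combination of principal minors of $S$. Thus $f$ is a polynomial of degree at most $2D$, and it is positive on $\bbR$. Applying \eqref{eq:potential} to each root gives $\int\log f\,d(\omega-\omega')\le2\gamma D$.

For all real $a$ we have $|\log(1+a+a^2)-a|\le a^2$. The upper estimate is $\log(1+y)\le y$. The lower estimate follows from $\log(1+a)\ge a-a^2$ for $a\ge0$, and from $e^a\le1+a+a^2$ for $a\le0$. Summing over the eigenvalues of $tS$ gives $|\log f-t\tr S|\le t^2\|S\|_F^2$. Consequently,
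\[
t\int\tr S\,d(\omega-\omega')\le2\gamma D+t^2\int\|S\|_F^2\,d(\omega+\omega')\qquad\text{for all }t\in\bbR .
\]
The claim is the condition on the discriminant of this quadratic.
\end{proof}

For a matrix $Y(\sigma)$ of real Laurent polynomials, let $\delta(Y)$ be the smallest $D\ge0$ such that all minors of $Y$, of every order, have exponents in $[-D,D]$. Constant matrices have $\delta=0$. Transposition, passing to a submatrix, and the substitution $\sigma\mapsto1/\sigma$ do not increase $\delta$. The Cauchy--Binet formula and the Laplace expansion give
\begin{equation}\label{eq:subadd}
\delta(YY')\le\delta(Y)+\delta(Y'),\qquad\delta(Y+Y')\le\delta(Y)+\delta(Y').
\end{equation}

\begin{proposition}[Trace inequality]\label{prop:ineq}
For every $\rho\ge1$ and integer $D\ge1$, there are $J\le2D+3$ nodes $\sigma_j\in[1/\rho,\rho]$ and weights $\lambda_j\ge1/(3J)$ with $\sum_j\lambda_j=1$, $\sigma_1=1$, and $\lambda_1\ge1/3$, such that the following holds. If $Y$ is a real symmetric Laurent matrix of order at most $D$, with $Y(-\sigma)=-Y(\sigma)$ and $\delta(Y)\le D$, then
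\begin{equation}\label{eq:ineq}
\bigl(\tr Y(1)\bigr)^2\le C\,\frac D\rho\sum_{j=1}^J\lambda_j\|Y(\sigma_j)\|_F^2 .
\end{equation}
\end{proposition}

The Cauchy--Schwarz inequality would give $D$ in place of $D/\rho$. This gain is the source of the factor $\kappa^{1/4}$ in the lower bound.

\begin{proof}
If $\rho<4$, the single node $\sigma_1=1$ suffices. Assume $\rho\ge4$.

\paragraph{Reduction to polynomials}
Put $u=\sigma+1/\sigma$ and $v=u^2-4$. As $\sigma$ runs over $[1,\rho]$, the variable $v$ runs over $[0,V]$, where $V=(\rho-1/\rho)^2$. The matrix $Y(\sigma)+Y(1/\sigma)$ is an odd polynomial in $u$, so it equals $uS(v)$ for a symmetric matrix polynomial $S$. By \eqref{eq:subadd}, each minor of $S$ is $O(\sigma^{2D})$ as $\sigma\to\infty$, and hence has degree at most $D$ in $v$. Moreover,
\begin{equation}\label{eq:YS}
S(0)=Y(1),\qquad(v+4)\|S(v)\|_F^2\le2\|Y(\sigma)\|_F^2+2\|Y(1/\sigma)\|_F^2 .
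\end{equation}

\paragraph{A chain of harmonic measures}
Let $L\ge1$ be the largest integer with $4^L\le V/2$. Then $2^L\ge\rho/4$. For $1\le l\le L$, consider the complement of $[4^l,V]$ in the Riemann sphere. Let $g_l$ be its Green function and $\omega_l$ its harmonic measure at the point $0$; see \cite[Chapter 4]{Ransford}. Set $\omega_0$ equal to the point mass at $0$, and $g_0=0$. For nonreal $z$,
\[
\int\log|v-z|\,d\omega_l(v)=\log|z|+g_l(0,z)-g_l(0,\infty).
\]
This is trivial for $l=0$. For $l\ge1$ it holds because $\zeta\mapsto\log|\zeta-z|+g_l(\zeta,z)-g_l(\zeta,\infty)$ is bounded and harmonic, with boundary values $\log|v-z|$. The domains increase with $l$, so $0\le g_l\le g_{l+1}$. For $0\le l<L$, the pair $(\omega_l,\omega_{l+1})$ therefore satisfies \eqref{eq:potential} with
\[
\gamma=g_{l+1}(0,\infty)=\log\frac{\sqrt V+2^{l+1}}{\sqrt V-2^{l+1}}\le\frac{9\cdot2^l}\rho .
\]
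Let $a_l^2=\int(v+4)\|S\|_F^2\,d\omega_l$, so that $\int\|S\|_F^2\,d\omega_l\le4^{-l}a_l^2$. Lemma~\ref{lem:det} gives
\[
\Bigl|\int\tr S\,d(\omega_l-\omega_{l+1})\Bigr|\le C\sqrt{D/\rho}\;2^{-l/2}(a_l+a_{l+1}).
\]
Since $S$ has order at most $D$, we also have
\[
\Bigl|\int\tr S\,d\omega_L\Bigr|\le\sqrt D\,2^{-L}a_L\le2\sqrt{D/\rho}\;2^{-L/2}a_L .
\]
Adding these bounds yields $|\tr S(0)|\le C\sqrt{D/\rho}\sum_{l=0}^L2^{-l/2}a_l$. Let $\mu$ be the probability measure proportional to $\sum_l2^{-l/2}\omega_l$. Since $\sum_l2^{-l/2}<4$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mu}
\bigl(\tr S(0)\bigr)^2\le C\,\frac D\rho\int(v+4)\|S(v)\|_F^2\,d\mu(v).
\end{equation}

\paragraph{Discretization}
The integrand in \eqref{eq:mu} has degree at most $2D+1$, so $\mu$ may be replaced by its Gauss rule with $D+1$ nodes in $[0,V]$. Split the weight of each node equally between the corresponding points $\sigma$ and $1/\sigma$. By \eqref{eq:YS}, the resulting measure satisfies \eqref{eq:ineq}. Finally, add the node $1$, and average this measure with the point mass at $1$ and the uniform measure on all nodes. This gives the stated bounds on the weights and at most triples $C$.
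\end{proof}

\subsection{The Hard Instances}\label{sub:instance}
Fix positive integers $q$, $s$, and $k\le\sqrt m$, and put $n=q+s$. Here $q$ is the number of queries, and $s$ is the number of Gaussian samples handed to the algorithm. Assume $m\ge Cn^5$ with $C$ large. Take the nodes and weights of Proposition~\ref{prop:ineq} with $D=8q$, and set
\begin{equation}\label{eq:dj}
d_j=\lfloor m\lambda_j/4\rfloor\ge m\lambda_j/8\ge cm/q,\qquad m'=m-2\sum_jd_j\ge m/2 .
\end{equation}
For $h\in\{0,1\}$, let $\widetilde\Psi(\theta)$ be the block diagonal matrix with
\begin{itemize}
\item $d_j$ copies of $\begin{pmatrix}\sigma_j^2&\theta\sigma_j\\ \theta\sigma_j&1\end{pmatrix}$ for each $j$;
\item $d_+^h=\lceil m'/2\rceil+hk$ scalar blocks $1+\theta$, and $d_-^h=\lfloor m'/2\rfloor-hk$ scalar blocks $1-\theta$.
\end{itemize}
\emph{Instance $h$} is $\Psi(\theta)=U\widetilde\Psi(\theta)U^\top$, where $U$ is a Haar distributed orthogonal matrix. We use a tilde for all unrotated matrices.

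The eigenvalues of $\Psi_0$ are $1$ and $\sigma_j^2\in[\kappa^{-1/2},\kappa^{1/2}]$. On each $2\times2$ block, $\widetilde H$ equals $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Thus $H^2=I$, and Assumption~\ref{ass:family} holds. The eigenvalues $\pm1$ of $H$ have multiplicities $n_\pm^h=d_\pm^h+\sum_jd_j$, so
\begin{equation}\label{eq:values}
\begin{aligned}
G(\theta\mid0)&=m+\theta(n_+^h-n_-^h),\\
\log\det\Psi(\theta)&=\log\det\Psi_0+n_+^h\log(1+\theta)+n_-^h\log(1-\theta),
\end{aligned}
\end{equation}
where $\det\Psi_0$ does not depend on $h$. The $2\times2$ blocks contribute nothing to $\tr H$. Their purpose is to conceal the imbalance between the scalar blocks.

The rotation ensures that an algorithm learns only inner products. To state this precisely, let $\xi_1,\dots,\xi_n\in\bbR^m$ be independent standard Gaussian vectors. A \emph{Gram procedure} maintains a list of vectors, initially
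\[
\widetilde\Psi_0^{1/2}\xi_1,\ \dots,\ \widetilde\Psi_0^{1/2}\xi_s,\ \xi_{s+1},\ \dots,\ \xi_n,
\]
and observes only the inner products between them. In each of at most $q$ steps, it chooses the coefficients of a linear combination of the list and one of the matrices $\widetilde\Psi(\theta)$, $\widetilde\Psi(\theta)^{-1}$, $\widetilde E$. The product is appended to the list. The choices may depend on the observed inner products and on private randomness.

\begin{lemma}[Simulation]\label{lem:sim}
Consider an algorithm that receives $s$ independent samples from $\cN(0,\Psi_0)$ and makes at most $q$ queries. There is a Gram procedure, not depending on $h$, whose output has the same law as the output of the algorithm on instance $h$, for both $h=0$ and $h=1$.
\end{lemma}

\begin{proof}
The procedure runs the algorithm. It maintains an explicit subspace $\cX\subset\bbR^m$, initially $\{0\}$, and an isometry $\cJ$ from $\cX$ into the span of the list. Images under $\cJ$ are stored through their coefficients. Two operations are used, and both require only inner products of list vectors.
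\begin{itemize}
\item To \emph{export} a combination $y$ of the list, compute its component orthogonal to $\cJ\cX$. If this is nonzero, draw a uniform unit vector orthogonal to $\cX$, and extend $\cJ$ by mapping it to the normalized component. Return $\cJ^{-1}y$.
\item To \emph{import} $v\in\bbR^m$, compute its component orthogonal to $\cX$. If this is nonzero, take the next unused vector among $\xi_{s+1},\dots,\xi_n$ and project it orthogonally to $\cJ\cX$. Extend $\cJ$ by mapping the normalized component to the normalized projection. Return $\cJ v$.
\end{itemize}
The first $s$ list vectors are exported and given to the algorithm as its samples. Each query vector is imported and multiplied by the requested matrix, and the product is exported as the answer.

In the actual experiment, write the samples as $U\widetilde\Psi_0^{1/2}\xi_i$. Let $\cX$ be the span of the vectors exchanged so far, and let $\cJ$ be the restriction of $U^\top$ to $\cX$. Condition on $\xi_1,\dots,\xi_s$, the history, and $\cJ$. By induction and the invariance of Haar measure, $U^\top$ is then uniform among the orthogonal extensions of $\cJ$. Hence it maps a given unit vector of $\cX^\perp$ to a uniform unit vector of $(\cJ\cX)^\perp$, and $U$ does the same in the other direction. The two operations have exactly these transition laws, because an unused $\xi_i$ is independent of all earlier choices.
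\end{proof}

The inner products will be linear functions of Wishart matrices, which we replace with Gaussian matrices. The comparison is known \cite{BDER,JL}, and we include a proof of the quantitative form that we need. Let $\Xi$ denote a symmetric random matrix with independent entries on and above the diagonal, $\cN(0,2)$ on the diagonal and $\cN(0,1)$ off it. Then $\Var\tr(T\Xi)=2\|T\|_F^2$ for symmetric $T$.

\begin{lemma}[Gaussian replacement]\label{lem:wishart}
Let $W$ be a standard Wishart matrix of order $p$ with $d\ge2p$ degrees of freedom. The Kullback--Leibler divergence of the law of $W$ from that of $dI+\sqrt d\,\Xi$ is at most $Cp^3/d$.
\end{lemma}

\begin{proof}
By the Bartlett decomposition, $W=LL^\top$ with $L$ lower triangular, where $L_{ii}^2\sim\chi^2_{d-i+1}$ and $L_{ij}\sim\cN(0,1)$ for $j<i$ are independent. Reveal the lower triangle of $W$ row by row, which reveals $L$ in the same order, and use the chain rule. Put $\psi(x)=x-1-\log x$. We use two standard consequences of Stirling's series: $\log e-\bbE\log\chi_e^2\le C/e$ and $\KL(\chi_e^2\,\|\,\cN(e,2e))\le C/e$, where $e$ denotes the number of degrees of freedom.

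For $j<i$, the conditional law of $W_{ij}$ is $\cN(a,L_{jj}^2)$ with $a=\sum_{l<j}L_{il}L_{jl}$. Its divergence from $\cN(0,d)$ is $\frac12\psi(L_{jj}^2/d)+a^2/(2d)$, which has expectation $O(p/d)$. The conditional law of $W_{ii}$ is that of $a+\chi_e^2$, with $e=d-i+1$ and $a=\sum_{l<i}L_{il}^2$. Its divergence from $\cN(d,2d)$ is
\[
\KL(\chi_e^2\,\|\,\cN(e,2e))+\tfrac12\psi(e/d)+(a-i+1)^2/(4d),
\]
which also has expectation $O(p/d)$. There are at most $p^2$ entries.
\end{proof}

\subsection{Indistinguishability}\label{sub:tv}
\begin{proposition}\label{prop:tv}
In the setting of Section~\ref{sub:instance}, consider any algorithm that receives $s$ independent samples from $\cN(0,\Psi_0)$ and makes at most $q$ queries. The total variation distance between its output laws on instances $0$ and $1$ is at most
\[
C_0\left(\frac k{\sqrt m}\sqrt{\frac q\rho+s}+\sqrt{\frac{n^5}m}\right),
\]
where $C_0$ is an absolute constant.
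\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sim}, it suffices to consider a Gram procedure.

\paragraph{Inner products as linear measurements}
On a $2\times2$ block with parameter $\sigma$, put $\Lambda=\diag(\sigma,1)$. The three query matrices act as
\[
\Lambda(I+\theta X)\Lambda,\qquad\Lambda^{-1}(I+\theta X)^{-1}\Lambda^{-1},\qquad\Lambda X\Lambda .
\]
With $Z=\diag(1,-1)$, each of these matrices $O(\sigma)$ satisfies
\begin{equation}\label{eq:O}
\delta(O)\le2,\qquad O(-\sigma)=ZO(\sigma)Z .
\end{equation}
The vectors $e_\pm=(1,\pm1)^\top/\sqrt2$ are eigenvectors of $O(1)$, and the eigenvalues are the values of the same query matrix on the scalar blocks $1\pm\theta$.

Restrict $\xi_1,\dots,\xi_n$ to one $2\times2$ block and stack the results into $\zeta\in\bbR^{2n}$. The stacked restrictions of the list vectors are $M(\sigma)\zeta$, where the Laurent matrix $M$ depends only on the choices made by the procedure. Initially $M=\diag(I_s\otimes\Lambda,I_{2q})$. A step with coefficient vector $a$ performs the update
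\begin{equation}\label{eq:update}
M\ \longleftarrow\ \begin{pmatrix}I&0\\0&O(\sigma)\end{pmatrix}\begin{pmatrix}I\\ a^\top\otimes I_2\end{pmatrix}M .
\end{equation}
A linear combination of the observed inner products, with symmetric coefficient matrix $B$, therefore equals
\begin{equation}\label{eq:ell}
\ell=\sum_{j=1}^J\tr\bigl(T(\sigma_j)W_j\bigr)+\tr(T_+W_+)+\tr(T_-W_-),
\end{equation}
where
\[
T=M^\top(B\otimes I_2)M,\qquad T_\pm=(I_n\otimes e_\pm)^\top T(1)(I_n\otimes e_\pm).
\]
Here $W_j$ is the sum of $\zeta\zeta^\top$ over the $d_j$ copies of block $j$, so it is Wishart of order $2n$ with $d_j$ degrees of freedom. Similarly, $W_\pm$ is Wishart of order $n$ with $d_\pm^h$ degrees of freedom. All these matrices are independent. The procedure thus takes adaptive linear measurements of them, by a rule that does not depend on $h$. We extend the rule to arbitrary symmetric matrices by letting it stop with a fixed output whenever its next step is undefined.

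\paragraph{Passage to a Gaussian model}
Replace $W_j$ with $d_jI+\sqrt{d_j}\,\Xi_j$, and $W_\pm$ with $d_\pm^hI+(d_\pm^0)^{1/2}\,\Xi_\pm$, using independent copies of $\Xi$. By \eqref{eq:dj}, the divergences in Lemma~\ref{lem:wishart} add up to at most $CJn^3q/m\le Cn^5/m$. For $h=1$ we have also changed the variance factor from $d_\pm^1$ to $d_\pm^0$, which is a divergence of at most $Cn^2k^2/m^2\le Cn^2/m$. By Pinsker's inequality and the triangle inequality, each output law changes by at most $C\sqrt{n^5/m}$ in total variation.

The two Gaussian models differ only in their means. For a fixed functional $\ell$ of the form \eqref{eq:ell}, the difference of the means and the variance satisfy
\begin{equation}\label{eq:meanvar}
\Delta(\ell)=k(\tr T_+-\tr T_-),\qquad\Var\ell\ge2\sum_jd_j\|T(\sigma_j)\|_F^2\ge\frac m4\sum_j\lambda_j\|T(\sigma_j)\|_F^2 .
\end{equation}

\paragraph{The signal in one functional}
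Let $T_{12}=(I_n\otimes e_1)^\top T(I_n\otimes e_2)$, where $e_1,e_2$ is the standard basis of $\bbR^2$, and let $\overline Y=T_{12}+T_{12}^\top$. Since $e_+e_+^\top-e_-e_-^\top=X$ and $T$ is symmetric,
\[
\tr T_+-\tr T_-=\tr\overline Y(1),\qquad\|\overline Y(\sigma)\|_F^2\le2\|T(\sigma)\|_F^2 .
\]
Let $Y$ be the trailing $q\times q$ principal submatrix of $\overline Y$. It is obtained by the same formulas from the matrix $M'$ that consists of the last $2q$ columns of $M$. Initially $M'$ is constant, so \eqref{eq:subadd}, \eqref{eq:O}, and \eqref{eq:update} give
\[
\delta(M')\le2q,\qquad M'(-\sigma)=(I\otimes Z)M'(\sigma)(I_q\otimes Z).
\]
Hence $\delta(Y)\le8q$ and $Y(-\sigma)=-Y(\sigma)$, and Proposition~\ref{prop:ineq} applies to $Y$. The first $s$ diagonal entries of $\overline Y(1)$ have a sum of absolute value at most $\sqrt s\,\|\overline Y(1)\|_F$. Using $\sigma_1=1$, $\lambda_1\ge1/3$, and \eqref{eq:meanvar}, we obtain
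\begin{equation}\label{eq:snr}
\Delta(\ell)^2\le C\,\frac{k^2}m\Bigl(\frac q\rho+s\Bigr)\Var\ell .
\end{equation}
This holds for every sequence of choices by the procedure and every $B$.

\paragraph{Adaptivity}
Fix the private randomness. After an affine change of coordinates, the procedure measures a vector with law $\cN(h\eta,I)$ for a fixed $\eta$. Discard measurements that depend linearly on earlier ones, and orthonormalize the others to obtain directions $u_1,u_2,\dots$, each determined by the earlier answers. Given those answers, the next one has law $\cN(h\,u_i^\top\eta,1)$. By the chain rule, the divergence between the two transcripts is $\frac12\bbE\sum_i(u_i^\top\eta)^2$. Along each path, this sum is the squared norm of the projection of $\eta$ onto the span of the measurements. It therefore equals the largest value of $\Delta(\ell)^2/\Var\ell$ over nonzero $\ell$ in that span, and is bounded by \eqref{eq:snr}. Pinsker's inequality and averaging over the private randomness complete the proof.
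\end{proof}

\subsection{The Lower Bound}\label{sub:main}
\begin{theorem}[Fourth-root lower bound]\label{thm:main}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\kappa\ge1$, $0<\varepsilon\le c_1$, and $m\ge C_1(\kappa^{1/4}/\varepsilon)^5$. Every algorithm that solves one of the tasks (T), (D), (O) makes more than
\[
c_1\,\kappa^{1/4}/\varepsilon
\]
queries in the worst case. This remains true if the algorithm also receives $\lfloor c_1/\varepsilon\rfloor$ independent samples from $\cN(0,\Psi_0)$ at no cost.
\end{theorem}

We comment on the statement before proving it. By Corollary~\ref{cor:upper}, the bound is sharp up to a constant for (T), and for (O) whenever $\log m=O(\kappa^{1/4}/\varepsilon)$. It is sharp up to logarithms for (D) by Remark~\ref{rem:logdet}, and Remark~\ref{rem:samples} shows that the number of free samples has the right order for (T). The difficulty does not come from the optimization landscape or from a misspecified model. In the hard instances, $\Psi_0^{-1}\Psi(\theta)$ has only the eigenvalues $1\pm\theta$, and the data are drawn from $\cN(0,\Psi_0)$. It is essential that $E$ and $\Psi_0$ do not commute, since otherwise $\Psi_0^{-1}E=H$ and ordinary probes suffice for (T) and (O).

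\begin{proof}
Suppose that an algorithm solves one of the tasks within this budget. Take
\[
q=\lfloor c_1\rho/\varepsilon\rfloor+2,\qquad s=\lfloor c_1/\varepsilon\rfloor+1,\qquad k=\lceil23\sqrt{\varepsilon m}\,\rceil .
\]
For small $c_1$ and large $C_1$ we have $q/\rho+s\le5c_1/\varepsilon$, $n\le\rho/\varepsilon$, and $k\le24\sqrt{\varepsilon m}\le\sqrt m$. The bound in Proposition~\ref{prop:tv} is at most $C_0(24\sqrt{5c_1}+C_1^{-1/2})$, and we choose the constants so that this is below $0.3$. It remains to construct a test that uses $q$ queries and $s$ samples and identifies $h$ with probability at least $0.66$ for both values of $h$. Such a test forces the distance to be at least $0.32$.

\paragraph{Tasks (T) and (D)}
By \eqref{eq:values}, the target value is determined by $h$. Its two possible values differ by $k$ for (T) and by $k\log3$ for (D). Both gaps exceed $2\sqrt{\varepsilon m}$, so the nearer value identifies $h$ with probability at least $2/3$.

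\paragraph{Task (O)}
Use the first sample as the data $b$. With two extra queries, compute $z=\Psi_0^{-1}b$ and $\beta_\pm=\frac12(b^\top z\pm z^\top Ez)$. These numbers are the squared norms of the projections of $\Psi_0^{-1/2}b$ onto the eigenspaces of $H$, so $\beta_\pm\sim\chi^2_{n_\pm^h}$. For $i=0,1$ define
\[
\cF_i(\theta)=\frac12\Bigl(n_+^i\log(1+\theta)+n_-^i\log(1-\theta)+\frac{\beta_+}{1+\theta}+\frac{\beta_-}{1-\theta}\Bigr).
\]
The test knows both functions, and $\cF$ equals $\cF_h$ up to a constant. We have $n_\pm^i=m/2+O(\sqrt m)$. By Chebyshev's inequality, also $\beta_\pm=m/2+O(\sqrt m)$ with probability at least $0.99$. On this event, $\cF_i'(0)=O(\sqrt m)$, and uniformly on $\Theta$,
\[
\frac{\cF_i''(\theta)}m=\frac14\Bigl(\frac{1-\theta}{(1+\theta)^3}+\frac{1+\theta}{(1-\theta)^3}\Bigr)+O(m^{-1/2}).
\]
The main term lies in $[1/2,13/4]$. For large $C_1$, both functions therefore satisfy Assumption~\ref{ass:curv}. Let $\theta_0^*$ and $\theta_1^*$ be their minimizers. Since $\cF_1'-\cF_0'=k/(1-\theta^2)\ge k$ and $\cF_i''\le4m$,
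\[
|\theta_1^*-\theta_0^*|\ge\frac k{4m}>2\sqrt{\frac{8\varepsilon}m}.
\]
Since $\cF_h''\ge m/4$, a point with excess risk at most $\varepsilon$ lies within $\sqrt{8\varepsilon/m}$ of $\theta_h^*$. Choosing the minimizer nearer to $\widehat\theta$ thus identifies $h$ with probability at least $0.99\cdot\frac23=0.66$.
\end{proof}

Because samples make good probes, the theorem also shows that the cost of sampling cannot be amortized below order $\kappa^{1/4}$ per sample.

\begin{corollary}[Gaussian sampling]\label{cor:sampling}
There are absolute constants $c,C>0$ such that the following holds for $\kappa\ge C$, $s\ge C$, and $m\ge C(s\kappa^{1/4})^5$. Suppose that an algorithm accesses $\Psi_0$ through products and solves, and that for every $\kappa^{-1/2}I\preceq\Psi_0\preceq\kappa^{1/2}I$ it returns $s$ vectors whose joint law is within total variation distance $1/10$ of $\cN(0,\Psi_0)^{\otimes s}$. Then it makes at least $c\,s\,\kappa^{1/4}$ queries in the worst case.
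\end{corollary}

\begin{proof}
By Remark~\ref{rem:samples}, $s$ exact samples and $2s$ queries give an unbiased estimate of $G(\frac12\mid0)$ with variance at most $m/(2s)$. With $\varepsilon=5/s$, its error exceeds $\sqrt{\varepsilon m}$ with probability at most $1/10$. A sampler with $q$ queries therefore solves (T) with $q+2s$ queries. Theorem~\ref{thm:main} gives $q+2s>c_1s\kappa^{1/4}/5$, and the claim follows for large $\kappa$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We determined how far the dependence on the condition number can be reduced for methods that, like \mmmc, work with products and solves. For affine families of spectrally equivalent matrices in sufficiently high dimension, the factor $\kappa^2$ in the sample bound of \cite{BCDS} can be replaced by a factor $\kappa^{1/4}$ in the query count for the surrogate trace, and by nothing smaller. The lower bound extends to the hyperparameter itself, so a different surrogate or outer iteration cannot avoid it.

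The results assume exact arithmetic and black-box access. A factored preconditioner or a square root of the prior covariance lies outside the model, and our bounds quantify what such access is worth. We have not studied the numerical stability of balanced probes. The condition $m\gtrsim(\kappa^{1/4}/\varepsilon)^5$ comes mainly from Lemma~\ref{lem:wishart}, and we do not know whether it can be relaxed to $m\gtrsim\kappa^{1/4}/\varepsilon$.

\end{document}
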